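\documentclass[9pt,final,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\newtheorem{defin}{Definition}
\newtheorem{teo}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\def\K{\mathcal{K}}
\def\Ki{\K_{\infty}}
\def\KL{\mathcal{KL}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\S{\mathcal{S}}
\def\P{\mathcal{P}}
\def\Q{\mathcal{Q}}
\def\e{\mathbf{e}}
\def\mem{\mathsf{m}}

\title{Characterizing Integral ISS of Switched Systems\\ without Lipschitz Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integral input-to-state stability (iISS), uniform over a set of switching signals, is known to be equivalent to zero-input uniform asymptotic stability plus a bounded-energy bounded-state property. That theorem assumes a growth bound, equicontinuity in the input at zero, and Lipschitz zero-input dynamics. We keep the first two assumptions and determine when the third can be dropped. For finitely many modes with time-invariant zero-input dynamics, the equivalence holds for all systems with a given concave modulus of continuity if and only if the modulus satisfies Osgood's condition or the set of signals has a closure property, called tameness. For instance, continuity suffices for dwell times at least $\tau$, but not for dwell times greater than $\tau$. For time-varying modes and arbitrary sets of signals, a one-sided Osgood condition in either time direction suffices. The iISS gain is always that of the Lipschitz theorem. If the full dynamics satisfy a two-sided Osgood condition whose growth in the input is bounded by the gain, iISS is also equivalent to the existence of a Lyapunov function that is smooth in the state, causal in the switching signal, and has that same gain as supply function.
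\end{abstract}

\section{Introduction}

Integral input-to-state stability (iISS) \cite{sontag} bounds the state of a system by a decaying function of the initial state plus a function of the input energy. For locally Lipschitz time-invariant systems, Angeli, Sontag and Wang proved that iISS is equivalent to the existence of a smooth iISS-Lyapunov function \cite{asw1}. They also showed \cite{asw2} that
\begin{align}\label{eq:equiv}
\text{iISS}\iff\text{0-GUAS}+\text{UBEBS},
\end{align}
where 0-GUAS is zero-input global uniform asymptotic stability and UBEBS is the uniformly bounded-energy bounded-state property.

Haimovich and Mancilla-Aguilar \cite[Theorem~1]{hm} extended \eqref{eq:equiv} to switched time-varying systems, uniformly over any set $\S$ of switching signals, and identified an iISS gain. They assume the conditions C1)--C3) recalled in Section~\ref{sec:prel}, where C3) is a Lipschitz condition on the zero-input system. The most general time-varying version that we know of \cite{mrh} covers infinite-dimensional systems. It requires solutions to be unique and to depend continuously on the input at the zero input. Both proofs compare a forced solution with the unforced one having the same initial state, and this comparison fails when unforced solutions can branch. Liu and Russo \cite{lr} prove \eqref{eq:equiv} without uniqueness for time-invariant hybrid systems with closed flow and jump sets, by means of a converse Lyapunov theorem. Their setting accommodates signals generated by timers, but not arbitrary sets $\S$. Some restriction is unavoidable, because uniform asymptotic stability of non-Lipschitz time-varying equations need not be robust \cite{kato}.

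Our main contribution is to find the exact restriction. Assume C1) and C2), and consider finitely many modes whose zero-input vector fields are time-invariant and have modulus of continuity $\omega$. Theorem~\ref{thm:class} states that \eqref{eq:equiv} holds for all such systems if and only if
\[
\int_0^1\frac{dv}{\omega(v)}=\infty\qquad\text{or}\qquad \S\text{ is tame}.
\]
Tameness means that every weak limit of shifted signals of $\S$ begins like a signal of $\S$ (Definition~\ref{def:tame}). Necessity is proved by constructing a counterexample for every non-tame set and every non-Osgood modulus. Sufficiency is part of Theorem~\ref{thm:main}, which contains \cite[Theorem~1]{hm}, including its gain. It also covers time-varying modes and arbitrary $\S$ under a one-sided Osgood condition, imposed away from the origin and in either time direction. The forward-time case is the expected extension of \cite{hm,mrh}. The backward-time case and the tame case allow solutions to branch. All cases are derived from a characterization of iISS that needs only C1) (Theorem~\ref{thm:ghost}).

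A second contribution strengthens the conclusion. It is shown in \cite{hm} that a storage function $V(t,x)$ common to all signals need not exist, and it is suggested there that a Lyapunov characterization may be impossible when $\S$ is not closed under concatenation. Theorem~\ref{thm:lyap} gives one for every $\S$, by letting $V$ depend on the past of the signal. It requires an Osgood condition C4) on the forced dynamics. The function is smooth in the state, and its supply function is any prescribed iISS gain that dominates the growth in C1) and C4). Converse theorems for constrained switching are available for unforced systems under several dwell-time constraints \cite{dr,drt} and, using the past of the signal, for discrete-time linear systems \cite{pj}. We know of none for iISS with arbitrary $\S$.

Several ideas are borrowed. Limits of shifted trajectories and weak limits of signals come from the method of limiting equations \cite{artstein,mg}. Measuring the failure of a path to be a solution by an integral, and building Lyapunov functions from it, goes back to work on integral stability \cite{vrkoc,cy}. Our storage function is a variant of the required supply \cite{willems}. The counterexample uses the mechanism of Pli\'s's example on the failure of relaxation \cite{plis}.

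Section~\ref{sec:prel} fixes the setting. Section~\ref{sec:char} proves the characterizations, Section~\ref{sec:sharp} their sharpness, and Section~\ref{sec:diss} the Lyapunov theorem. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:concl}. The lemmas are proved in the Appendix.

\textbf{Notation.} The classes $\K$, $\Ki$ and $\KL$ are the usual ones. We write $|\cdot|$ for the Euclidean norm, $\e_i$ for the $i$th unit vector, and $v^+=\max\{v,0\}$. For $r\ge1$, $A_r=\{\xi:1/r\le|\xi|\le r\}$. A \emph{modulus} is a continuous, nondecreasing and concave function $\omega:\R_{\ge0}\to\R_{\ge0}$ that vanishes exactly at $0$. It is \emph{Osgood} if $\int_0^1dv/\omega(v)=\infty$. The signal $\sigma\sharp_t\sigma'$ equals $\sigma$ on $[0,t)$ and $\sigma'$ on $[t,\infty)$.

\section{Preliminaries}\label{sec:prel}

\subsection{Systems and assumptions}

As in \cite{hm}, we study
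\begin{align}\label{eq:sys}
\dot x=f(t,x,u,\sigma),\qquad t\ge0,\quad x(t)\in\R^n.
\end{align}
Inputs $u:\R_{\ge0}\to\R^m$ are measurable and locally essentially bounded. The signal $\sigma$ belongs to a nonempty set $\S$ of right-continuous, piecewise constant maps from $\R_{\ge0}$ to an index set $\Gamma$. The function $f(t,\xi,\mu,i)$ is measurable in $t$ and continuous in $(\xi,\mu)$, and $f(t,0,0,i)=0$. Put $f_0(t,\xi,i)=f(t,\xi,0,i)$. The hypotheses of \cite{hm} are the following, each uniform in $(t,i)$.
\begin{enumerate}[C1)]
\item $|f(t,\xi,\mu,i)|\le N(|\xi|)(1+\gamma(|\mu|))$, where $\gamma\in\K$ and $N$ is nondecreasing. We may take $N\ge1$.
\item $f(t,\xi,\mu,i)\to f_0(t,\xi,i)$ as $\mu\to0$, uniformly for $\xi$ in bounded sets.
\item $f_0$ is locally Lipschitz in $\xi$.
\end{enumerate}
We will not assume C3). A function $\chi\in\K$ \emph{dominates} $\gamma$ if $\gamma/(1+\chi)$ is bounded. In that case C1) holds with $\chi$ in place of $\gamma$, after enlarging $N$. If C2) also holds, then for all $R,\eta>0$ there is $\kappa$ such that
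\begin{align}\label{eq:eta}
|f(t,\xi,\mu,i)-f_0(t,\xi,i)|\le\eta+\kappa\chi(|\mu|)\quad\text{if }|\xi|\le R.
\end{align}
Indeed, as in \cite{hm}, one uses C2) for small $|\mu|$ and C1) otherwise.

We will use Bihari's inequality \cite{bihari}. If $d\ge0$ is continuous, $\ell\ge0$ is integrable, $\delta>0$ and $d(t)\le\delta+\int_s^t\ell\,\omega(d)$ on an interval starting at $s$, then
\begin{align}\label{eq:bihari}
\int_\delta^{d(t)}\frac{dv}{\omega(v)}\le\int_s^t\ell\qquad\text{whenever }d(t)\ge\delta.
\end{align}

\subsection{Stability properties}

Solutions need not be unique. The estimates below must hold for all $\sigma\in\S$, all inputs, all solutions, and all $t\ge t_0$ in the domain of the solution.

\begin{defin}
System \eqref{eq:sys} is \emph{iISS with gain} $\chi\in\K$ if it is forward complete and, for some $\beta\in\KL$ and $\rho\in\K$,
\[
|x(t)|\le\beta(|x(t_0)|,t-t_0)+\rho\Big(\int_{t_0}^t\chi(|u|)\Big).
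\]
It is \emph{0-GUAS} if this estimate holds for $u=0$. It is \emph{UBEBS with gain} $\alpha\in\K$ if, for some $\alpha_1,\alpha_2\in\K$ and $c_0\ge0$,
\[
|x(t)|\le\alpha_1(|x(t_0)|)+\alpha_2\Big(\int_{t_0}^t\alpha(|u|)\Big)+c_0.
\]
\end{defin}

Under C1), bounded solutions can be continued, so UBEBS implies forward completeness.

\begin{remark}\label{rem:guas}
We recall a standard criterion for 0-GUAS. Suppose that zero-input solutions satisfy $|x(t)|\le\psi(|x(t_0)|)$, with $\psi$ nondecreasing and $\psi(0^+)=0$. Suppose also that, for each $r$, the time intervals on which they stay in $A_r$ have uniformly bounded length. Then solutions starting in a bounded set enter any neighborhood of the origin in uniformly bounded time, and the system is 0-GUAS.
\end{remark}

\subsection{Tame sets of switching signals}

Let $\Gamma=\{1,\dots,q\}$. A function $\lambda:[a,b]\to\R^q$, $a<b$, is a \emph{word} of $\S$ if there are $\sigma\in\S$ and $t_0\ge0$ with
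\[
\lambda(a+\tau)=\e_{\sigma(t_0+\tau)}\quad\text{for almost all }\tau\in[0,b-a].
\]
Restrictions of words are words. A \emph{limit word} is a weak-$*$ limit in $L^\infty([a,b],\R^q)$ of a sequence of words. A \emph{limit signal} is a function $\lambda:(t_*,0]\to\R^q$, with $-\infty\le t_*<0$, whose restrictions to compact intervals are limit words.

\begin{defin}\label{def:tame}
$\S$ is \emph{tame} if for every limit signal $\lambda:(t_*,0]\to\R^q$ there is $b\in(t_*,0]$ such that $\lambda|_{[a,b]}$ is a word for all $a\in(t_*,b)$.
\end{defin}

Tameness is a property of $\S$ alone. Examples are given in Section~\ref{sec:ex}.

\section{Characterization of iISS}\label{sec:char}

We replace C3) by any one of the following conditions.
\begin{itemize}
\item[O$_+$)] For every $r\ge1$ there is an Osgood modulus $\omega_r$ such that, for all $t$, $i$ and $\xi,\zeta\in A_r$,
\[
\langle\xi-\zeta,f_0(t,\xi,i)-f_0(t,\zeta,i)\rangle\le|\xi-\zeta|\,\omega_r(|\xi-\zeta|).
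\]
\item[O$_-$)] The function $-f_0$ satisfies O$_+$).
\item[T)] $\Gamma$ is finite, $f_0(t,\xi,i)=F_i(\xi)$ does not depend on $t$, and $\S$ is tame.
\end{itemize}
Under C1), condition C3) implies both O$_+$) and O$_-$). In T), the $F_i$ are merely continuous. The main result of this section is the following.

\begin{teo}\label{thm:main}
Assume C1), C2) and one of O$_+$), O$_-$), T). Let $\chi\in\K$ dominate $\gamma$. Then \eqref{eq:sys} is iISS with gain $\chi$ if and only if it is 0-GUAS and UBEBS with gain $\chi$. In particular, 0-GUAS and UBEBS with any gain $\alpha$ imply iISS with gain $\max\{\alpha,\gamma\}$.
\end{teo}

By \cite[Proposition~1]{hm}, iISS with gain $\chi$ implies that $x(t)\to0$ whenever $\int_0^\infty\chi(|u|)<\infty$. Thus every conclusion of \cite[Theorem~1]{hm} is retained.

For the proof, we isolate the only obstruction to iISS. An \emph{arc} is a pair $(x,e)$, where $x:[s,t]\to\R^n$ is absolutely continuous, $0\le s\le t$, and $e\ge0$ is integrable on $[s,t]$. Its \emph{cost} is $\|e\|=\int_s^te$. A \emph{family} is a set $\P$ of arcs that is closed under restriction to compact subintervals and satisfies
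\begin{align}\label{eq:speed}
|\dot x|\le N(|x|)(1+e)\quad\text{a.e.}
\end{align}
for a single nondecreasing $N$. Under C1), with $\chi$ dominating $\gamma$, we have two families:
\begin{itemize}
\item $\P_\chi$ consists of the solutions of \eqref{eq:sys} with $\sigma\in\S$, paired with $e=\chi(|u|)$;
\item $\P_0$ consists of all absolutely continuous $x$, paired with $e=|\dot x-f_0(\cdot,x,\sigma)|$ for some $\sigma\in\S$.
\end{itemize}

\begin{defin}
A \emph{ghost} of $\P$ is a bounded continuous function $c:(t_*,0]\to\R^n\setminus\{0\}$, $-\infty\le t_*<0$, such that:
\begin{enumerate}[i)]
\item on every compact interval, $c$ is a uniform limit of time-shifted arcs of $\P$ whose costs tend to zero;
\item if $t_*$ is finite, then $c(t)\to0$ as $t\downarrow t_*$.
\end{enumerate}
\end{defin}

For no $\beta\in\KL$ and $b\in(t_*,0]$ can a ghost satisfy
\begin{align}\label{eq:no}
|c(b)|\le\beta(|c(a)|,b-a)\quad\text{for all }a\in(t_*,b),
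\end{align}
because the right-hand side tends to zero as $a\downarrow t_*$.

We need three lemmas.

\begin{lema}\label{lem:comp}
Let $\P$ be a family without ghosts.
\begin{enumerate}[a)]
\item For all $R,\varepsilon>0$ there is $\delta>0$ with the following property. If an arc on $[s,t]$ has $\max|x|\le R$ and $\|e\|\le\delta$, and if $|x(s)|\le\delta$ or $t-s\ge1/\delta$, then $|x(t)|<\varepsilon$.
\item For all $r\ge1$ and $E>0$, the arcs that stay in $A_r$ and have cost at most $E$ have uniformly bounded duration.
\end{enumerate}
\end{lema}

\begin{lema}\label{lem:est}
For a family $\P$, the following are equivalent.
\begin{enumerate}[a)]
\item There are $\beta\in\KL$ and $\rho\in\Ki$ such that every arc satisfies $|x(t)|\le\beta(|x(s)|,t-s)+\rho(\|e\|)$.
\item $\P$ has no ghost and, for every $r$,
\[
B(r):=\sup\{|x(t)|:(x,e)\in\P,\ |x(s)|\le r,\ \|e\|\le r\}<\infty.
\]
\end{enumerate}
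\end{lema}

\begin{lema}\label{lem:noghost}
Assume C1) and one of O$_+$), O$_-$), T). If \eqref{eq:sys} is 0-GUAS, then $\P_0$ has no ghost.
\end{lema}

Lemma~\ref{lem:est} yields a characterization that requires neither C2) nor C3).

\begin{teo}\label{thm:ghost}
Assume C1) and let $\chi\in\K$ dominate $\gamma$. Then \eqref{eq:sys} is iISS with gain $\chi$ if and only if it is UBEBS with gain $\chi$ and $\P_\chi$ has no ghost.
\end{teo}
\begin{IEEEproof}
For $\P=\P_\chi$, item a) of Lemma~\ref{lem:est} is the iISS estimate, which implies UBEBS. Conversely, UBEBS implies $B(r)<\infty$ and forward completeness.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Necessity is immediate. For sufficiency, consider a solution on an interval of length $T$ with $|x|\le R$. By \eqref{eq:eta}, its cost in $\P_0$ is at most $\eta T+\kappa\int\chi(|u|)$. Since $\eta$ is arbitrary, every ghost of $\P_\chi$ is a ghost of $\P_0$. There are none by Lemma~\ref{lem:noghost}, so Theorem~\ref{thm:ghost} applies. Finally, if $\alpha$ is a UBEBS gain, then $\max\{\alpha,\gamma\}$ is a UBEBS gain that dominates $\gamma$.
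\end{IEEEproof}

\section{Sharpness of the Characterization}\label{sec:sharp}

Fix $\Gamma=\{1,\dots,q\}$ and a modulus $\omega$. Let $\mathcal C(\omega)$ be the class of systems \eqref{eq:sys}, of any dimensions $n$ and $m$, that satisfy C1) and C2) and have $f_0(t,\xi,i)=F_i(\xi)$, where for each $R$ there is $L_R$ with
\begin{align}\label{eq:mod}
|F_i(\xi)-F_i(\zeta)|\le L_R\,\omega(|\xi-\zeta|)\quad\text{if }|\xi|,|\zeta|\le R.
\end{align}

\begin{teo}\label{thm:class}
For every $\S$ and every modulus $\omega$, the following are equivalent.
\begin{enumerate}[a)]
\item Every system in $\mathcal C(\omega)$ that is 0-GUAS and UBEBS with respect to $\S$ is iISS with respect to $\S$.
\item $\omega$ is Osgood or $\S$ is tame.
\end{enumerate}
If b) fails, then $\mathcal C(\omega)$ contains a system with time-invariant, input-affine modes and $n=m=q+1$ that is 0-GUAS, is UBEBS with every gain, and is iISS with no gain.
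\end{teo}

The counterexample has a state $(z,y)$. The component $z$ records the switching signal. The component $y$ can rest at zero only while this record agrees with a forbidden limit signal. Once $y$ becomes negative, the state is sent to the origin. An arbitrarily small input can prevent this from happening.

\begin{IEEEproof}
Theorem~\ref{thm:main} gives b)$\Rightarrow$a). Suppose that b) fails.

\emph{Step 1: construction.} Multiply $\omega$ by a constant so that $\omega(1)=1$. By concavity, $\min\{v,1\}\le\omega(v)\le\max\{v,1\}$. Hence $G(v)=\int_0^vd\theta/\omega(\theta)$ belongs to $\Ki$.

Let $\lambda:(t_*,0]\to\R^q$ be a limit signal that violates Definition~\ref{def:tame}. Almost everywhere, its entries are nonnegative and sum to one. Put
\[
p(s)=\sup\big(\{s\}\cup\{b\in(s,0]:\lambda|_{[s,b]}\text{ is a word}\}\big).
\]
For every $b>t_*$ there is $a\in(t_*,b)$ such that $\lambda|_{[a,b]}$ is not a word, and then $p(s)\le b$ for $s\le a$. Therefore
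\begin{align}\label{eq:p}
p(s)\to t_*\quad\text{as }s\downarrow t_*.
\end{align}
If $t_*$ is finite, let $\Omega=\omega$ and $H(s)=G^{-1}(s-t_*)$. Otherwise, let $\Omega(v)=\min\{v,1\}$ and $H(s)=\exp(s)$. In both cases $\Omega\le\omega$, $H'=\Omega(H)>0$ on $(t_*,0]$, and $H(s)\to0$ as $s\downarrow t_*$. Define
\[
Z(s)=\int_{t_*}^sH'(\tau)\lambda(\tau)\,d\tau,\qquad C=\{0\}\cup Z((t_*,0]).
\]
The set $C$ is compact. The entries of $Z(s)$ are nonnegative and sum to $H(s)$.

For $z\in\R^q$, let $h=\sum_j|z_j|$ and let $d$ be the $\ell^1$ distance from $z$ to $C$. Note that $d\le h$. For $\xi=(z,y)\in\R^q\times\R$, set
\[
F_i(\xi)=\begin{bmatrix}
\Omega\big((h-|y|)^+\big)\,\e_i-(|y|-h)^+z\\[2pt]
-2\omega\big(\min\{|y|+d,(y+4h)^+\}\big)+(-y-4h)^+
\end{bmatrix}.
\]
Then $F_i(0)=0$. Each term is locally Lipschitz or is a multiple of $\omega$ composed with a Lipschitz function. Concavity gives $|\omega(v)-\omega(v')|\le\omega(|v-v'|)$ and $\omega(Lv)\le L\omega(v)$ for $L\ge1$. Also, $v/\omega(v)$ is bounded on bounded sets. Hence \eqref{eq:mod} holds.

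Let $R=H(0)+1$. Choose a Lipschitz function $\vartheta:\R_{\ge0}\to[0,1]$ equal to $1$ on $[0,R]$ and to $0$ on $[R+1,\infty)$. The system
\begin{align}\label{eq:cex}
\dot x=F_\sigma(x)+\vartheta(|x|)\,u
\end{align}
belongs to $\mathcal C(\omega)$, with $\gamma(s)=s$.

\emph{Step 2: \eqref{eq:cex} is 0-GUAS.} Consider a zero-input solution, with $\sigma\in\S$, on an interval where $x\ne0$. Almost everywhere,
\begin{align}
\dot h&\le\Omega\big((h-|y|)^+\big)-(|y|-h)^+h,\label{eq:h}\\
\dot y&\le-2\omega(|y|)\quad\text{if }y\ge-2h,\label{eq:y1}\\
\dot y&=-y-4h\quad\ \ \text{if }y\le-4h.\label{eq:y2}
\end{align}
For \eqref{eq:y1}, note that $y\ge-2h$ implies $y+4h\ge|y|$. By \eqref{eq:h}, $G(h)$ grows at rate at most one, and $h$ does not increase while $|y|\ge h$.

At a zero of $y$ we have $h>0$, so $y$ is nonincreasing nearby by \eqref{eq:y1}. Thus the sign of $y$ never increases. Write $Y=-y$. While $0<Y<2h$, the function $G(Y)$ grows at rate at least two, so $G(Y)-G(h)$ grows at rate at least one. While $0<h\le Y<2h$, the ratio $h/Y$ decreases. The solution therefore goes through the following phases in order, some possibly being absent. Let $M=\max\{h,|y|\}$, and let $M_j$ be its value at the start of phase $j$.

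\emph{Phase 1: $y>0$.} By \eqref{eq:y1}, $y$ decreases and the phase lasts at most $G(M_1)/2$. Hence $G(M)\le2G(M_1)$.

\emph{Phase 2: $y=0$.} Suppose that this phase is $[t_2,t_2+\ell]$ with $\ell>0$. Then $\dot y=-2\omega(d)$ forces $d=0$, so $z\in C\setminus\{0\}$. Consequently $h=\sum_jz_j$, $\dot z=\Omega(h)\e_\sigma$ and $\dot h=\Omega(h)$. With $s=H^{-1}(M_2)$, it follows that $s+\ell\le0$ and
\[
z(t_2+\tau)=Z(s+\tau),\qquad0\le\tau\le\ell.
\]
Differentiation gives $\e_{\sigma(t_2+\tau)}=\lambda(s+\tau)$ a.e. Thus $\lambda|_{[s,s+\ell]}$ is a word, and
\[
M\le H\big(p(H^{-1}(M_2))\big)\le H(0),\qquad\ell\le-H^{-1}(M_2).
\]
By \eqref{eq:p}, the first bound on $M$ tends to zero with $M_2$.

\emph{Phase 3: $0<Y<h$.} Since $G(Y)-G(h)$ is negative and grows at rate at least one, the phase lasts at most $G(M_3)$. Hence $G(M)\le2G(M_3)$.

\emph{Phase 4: $h\le Y<2h$.} Here $h\le M_4$ and $M\le2M_4$. The phase lasts at most $G(2M_4)/2$.

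\emph{Phase 5: $Y\ge2h$.} Here $\dot h\le-h^2$ and $h\le M_5/2$, so \eqref{eq:y2} gives $M\le2M_5$. After a time $\tau_1$ in this phase, $h\le1/\tau_1$. After a further time $\tau_2$, \eqref{eq:y2} gives $Y\le4/\tau_1+2M_5\exp(-\tau_2)$.

Composing the five bounds gives $|x(t)|\le\psi(|x(t_0)|)$ on intervals where $x\neq0$, with $\psi$ nondecreasing and $\psi(0^+)=0$. By continuity, no solution can leave the origin, so the bound holds on all intervals. For a solution staying in $A_r$, each phase has a duration bounded in terms of $r$. By Remark~\ref{rem:guas}, the system is 0-GUAS, with some $\beta_0\in\KL$.

\emph{Step 3: \eqref{eq:cex} is UBEBS.} The input has no effect while $|x|\ge R+1$. Hence $|x(t)|\le\beta_0(|x(t_0)|,0)+\beta_0(R+1,0)$ for every input.

\emph{Step 4: \eqref{eq:cex} is not iISS.} The function $c(s)=(Z(s),0)$ is nonzero, satisfies $|c|\le H(0)$, tends to zero as $s\downarrow t_*$, and solves $\dot c=\sum_i\lambda_iF_i(c)$. Fix $a\in(t_*,0)$ and choose words $\lambda^k$ converging weakly-$*$ to $\lambda$ on $[a,0]$. Define
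\begin{align*}
x_k(t)&=c(a)+\int_a^t\sum_i\lambda^k_iF_i(c)\,d\tau,\\
u_k&=\sum_i\lambda_i^k\big(F_i(c)-F_i(x_k)\big).
\end{align*}
The $x_k$ have a common Lipschitz constant and converge pointwise to $c$. Hence $x_k\to c$ and $u_k\to0$ uniformly. For large $k$ we have $|x_k|\le R$, so a time shift of $(x_k,u_k)$ solves \eqref{eq:cex} for a signal in $\S$. Moreover, $\int_a^0\chi(|u_k|)\to0$ for every $\chi\in\K$. An iISS estimate with any gain would thus give $|c(0)|\le\beta(|c(a)|,0)$ for all $a$. Letting $a\downarrow t_*$ yields $c(0)=0$, a contradiction.
\end{IEEEproof}

\begin{cor}
For every non-Osgood modulus $\omega$ there is a time-varying system without switching, with $n=3$, that satisfies C1) and C2), has zero-input dynamics obeying \eqref{eq:mod} uniformly in $t$, and is 0-GUAS and UBEBS but not iISS.
\end{cor}
\begin{IEEEproof}
Let $\sigma$ alternate between two modes, its $k$th interval of constancy having length $1/k$. The constant $(\e_1+\e_2)/2$ is a limit signal of $\{\sigma\}$, so this set is not tame. Substitute $\sigma(t)$ into the corresponding system \eqref{eq:cex}.
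\end{IEEEproof}

\section{Dissipativity and iISS}\label{sec:diss}

By \cite[Proposition~2]{hm}, a storage function must in general carry some information about the signal. The next definition describes information that suffices.

\begin{defin}
A \emph{memory} for $\S$ is a map $\mem$ defined on $\S\times\R_{\ge0}$ such that, whenever $\mem(\sigma,t)=\mem(\sigma',t)$,
\[
\sigma\sharp_t\sigma'\in\S\quad\text{and}\quad\mem(\sigma\sharp_t\sigma',\tau)=\mem(\sigma',\tau)\ \text{ for all }\tau\ge t.
\]
\end{defin}

The past, $\mem(\sigma,t)=\sigma|_{[0,t)}$, is a memory for every $\S$. A constant map is a memory if $\S$ is closed under concatenation, and in particular if there is no switching. For the set of signals whose switching times are at least $\tau_D$ apart, a memory is given by the current mode together with the time since the last switch, capped at $\tau_D$ (and equal to $\tau_D$ before the first switch).

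We now impose regularity on the forced dynamics, with the same $\gamma$ as in C1).
\begin{itemize}
\item[C4)] For every $r\ge1$ there is an Osgood modulus $\omega_r$ such that, for all $t,\mu,i$ and $\xi,\zeta\in A_r$,
\[
|f(t,\xi,\mu,i)-f(t,\zeta,\mu,i)|\le(1+\gamma(|\mu|))\,\omega_r(|\xi-\zeta|).
\]
\end{itemize}
Conditions C1), C2) and C4) hold for some $\gamma$ if $f$ is Lipschitz in $(\xi,\mu)$ on bounded sets, uniformly in $(t,i)$. They hold with $\gamma(s)=s$ if $f=f_0+g\mu$, where $f_0$ and $g$ are bounded and Lipschitz in $\xi$ on bounded sets, uniformly in $(t,i)$.

\begin{teo}\label{thm:lyap}
Assume C1), C2) and C4). Let $\chi\in\K$ dominate $\gamma$, and let $\mem$ be a memory for $\S$. The following are equivalent.
\begin{enumerate}[a)]
\item System \eqref{eq:sys} is iISS with gain $\chi$.
\item System \eqref{eq:sys} is 0-GUAS and UBEBS with gain $\chi$.
\item There are functions $V_\sigma(t,\xi)$, $\sigma\in\S$, functions $\phi_1,\phi_2\in\Ki$ and a continuous positive definite $\nu$ such that $\phi_1(|\xi|)\le V_\sigma(t,\xi)\le\phi_2(|\xi|)$ and, along all solutions,
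\[
V_\sigma(t,x(t))-V_\sigma(t_0,x(t_0))\le\int_{t_0}^t\big[\chi(|u|)-\nu(|x|)\big].
\]
Moreover, $V_\sigma(t,\cdot)$ depends on $\sigma$ only through $\mem(\sigma,t)$, is $C^\infty$, and each of its derivatives is bounded on bounded sets, uniformly in $(\sigma,t)$.
\end{enumerate}
\end{teo}

\begin{IEEEproof}
Since C4) implies O$_+$), Theorem~\ref{thm:main} gives a)$\Leftrightarrow$b). If c) holds, then $\phi_1(|x(t)|)\le\phi_2(|x(t_0)|)+\int_{t_0}^t\chi(|u|)$. Also, a zero-input solution stays in $A_r$ for a time at most $\phi_2(r)/\min_{[1/r,r]}\nu$. With Remark~\ref{rem:guas}, this gives b).

Assume b). After rescaling $N$ and $\omega_r$, we may take $\gamma=\chi$. A \emph{path} is a triple $(\sigma,u,x)$, where $\sigma\in\S$, $u$ is an input and $x$ is any absolutely continuous function on an interval $[s,t]\subset\R_{\ge0}$. Its \emph{defect} is $v=\dot x-f(\cdot,x,u,\sigma)$. For a continuous nondecreasing $w\ge1$, let $\Q_w$ be the family of arcs
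\[
(x,e),\qquad e=\chi(|u|)+w(|x|)\,|v|,
\]
arising from paths. By \eqref{eq:eta}, a ghost of $\Q_w$ is a ghost of $\P_0$. Hence $\Q_w$ has none, by Lemma~\ref{lem:noghost}.

\emph{Step 1: choice of $w$.} For each integer $j\ge1$, choose $R_j\ge j+1$ such that solutions with $|x(s)|\le j$ and $\int\chi(|u|)\le j$ satisfy $|x|\le R_j-1$. We claim that, for some $\delta_j\in(0,1/2)$, no path satisfies
\begin{gather*}
|x(s)|=j\le|x(\cdot)|\le R_j=|x(t)|,\\
\int_s^t\chi(|u|)\le j,\qquad\int_s^t|v|\le\delta_j.
\end{gather*}
By Lemma~\ref{lem:comp}b) for $\Q_1$, such paths have duration at most some $T_j$ independent of $\delta_j$. Let $\omega=\omega_{R_j+1}$ and choose $\delta_j$ with $\int_{\delta_j}^{1/2}d\theta/\omega(\theta)>T_j+j$. Given such a path, let $y$ be a solution with the same $u$, $\sigma$ and initial state. As long as $|x-y|\le1/2$, both lie in $A_{R_j+1}$ and
\[
|x(\tau)-y(\tau)|\le\delta_j+\int_s^\tau(1+\chi(|u|))\,\omega(|x-y|).
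\]
By \eqref{eq:bihari}, $|x-y|$ never reaches $1/2$. Then $|x(t)|<R_j$, which proves the claim.

Choose $w$ with $w(j)\ge j/\delta_j$ for all $j$. An arc of $\Q_w$ with $|x(s)|\le j$ and $\|e\|\le j$ cannot reach the level $R_j$. Otherwise, its part between the last preceding visit to the level $j$ and the first visit to $R_j$ would contradict the claim. Thus $\Q_w$ satisfies Lemma~\ref{lem:est}a) for some $\beta$ and $\rho$.

\emph{Step 2: a Lipschitz storage function.} For an arc of $\Q_w$, put $J=|x(s)|+\|e\|$. Then $J\ge\phi(\max|x|)$, where $\phi\in\Ki$ is the inverse of $\beta(\cdot,0)+\rho$.

Given $j\ge2$, choose $T,\delta>0$ with $\beta(j,T)+\rho(\delta)<1/j$. Cut the arc into at most $1+J/\delta$ pieces of cost at most $\delta$. In each piece, all visits to $A_j$ occur within time $T$ of the first one. The total time spent in $A_j$ is therefore at most $T(1+J/\delta)$, and it is zero unless $J\ge\phi(1/j)$. Hence it is at most $D_jJ$ for a constant $D_j\ge1$.

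Take continuous functions $b_j:\R_{\ge0}\to[0,1]$, positive exactly on $(1/j,j)$, and let $\nu_0=\sum_{j\ge2}2^{-j}b_j/D_j$. Then $\nu_0$ is continuous and positive definite, and $\int_s^t\nu_0(|x|)\le J$. Define
\begin{align}\label{eq:W}
W_\sigma(t,\xi)=\inf\Big\{2J-\int_s^t\nu_0(|x|)\Big\},
\end{align}
where the infimum is over all $s\in[0,t]$ and all paths $(\sigma',u,x)$ on $[s,t]$ with $x(t)=\xi$ and $\mem(\sigma',t)=\mem(\sigma,t)$. The preceding bounds and the choice $s=t$ give
\[
\phi(|\xi|)\le W_\sigma(t,\xi)\le2|\xi|.
\]

Let $(\sigma,u,x)$ be any path on $[t_1,t_2]$. By the memory property, appending it to a competitor for $W_\sigma(t_1,x(t_1))$ produces a competitor for $W_\sigma(t_2,x(t_2))$. Therefore
\begin{multline}\label{eq:dp}
W_\sigma(t_2,x(t_2))-W_\sigma(t_1,x(t_1))\\
\le\int_{t_1}^{t_2}\big[2\chi(|u|)+2w(|x|)|v|-\nu_0(|x|)\big].
\end{multline}

Now let $|\xi|,|\zeta|<R$. Given a competitor for $\xi$ with $s<t$, add $(\zeta-\xi)(\tau-t+\eta)^+/\eta$ to $x(\tau)$. This gives a competitor for $\zeta$. By C1), its value in \eqref{eq:W} exceeds the original one by at most $2w(R)|\zeta-\xi|+o(1)$ as $\eta\to0$. If $s=t$, simply replace $\xi$ by $\zeta$. Hence $W_\sigma(t,\cdot)$ is locally Lipschitz.

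\emph{Step 3: smoothing away from the origin.} We choose a function $\varepsilon$, smooth and positive on $\R^n\setminus\{0\}$, with $\varepsilon(0)=0$, $\varepsilon(\xi)\le|\xi|/2$ and $|\nabla\varepsilon|\le1$. Writing $\xi_p=\xi+\varepsilon(\xi)p$, we also require that $\nu_0(|\xi_p|)\ge\nu_0(|\xi|)/2$ and
\begin{multline*}
|f(t,\xi_p,\mu,i)-f(t,\xi,\mu,i)|+|\nabla\varepsilon(\xi)|\,|f(t,\xi,\mu,i)|\\
\le(1+\chi(|\mu|))\,\frac{\min\{1,\nu_0(|\xi|)/4\}}{2w(2|\xi|)}
\end{multline*}
for all $\xi\ne0$, $|p|\le1$ and $t,\mu,i$. By C1) and C4), these requirements hold on any given annulus once $\varepsilon$ and $|\nabla\varepsilon|$ are small enough there. It therefore suffices to sum the members of a locally finite, compactly supported, smooth partition of unity on $\R^n\setminus\{0\}$ with sufficiently small positive coefficients.

Let $x$ be a solution and $x_p=x+\varepsilon(x)p$. Since $\varepsilon$ is Lipschitz, $x_p$ is absolutely continuous. Where $x\ne0$, its defect is bounded by the left-hand side above. On the set where $x=0$, we have $x_p=0$ and $\dot x_p=\dot x=0$ a.e., so its defect vanishes a.e. Hence the integrand in \eqref{eq:dp} for $x_p$ is at most $3\chi(|u|)-\nu_0(|x|)/4$.

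Let $\varpi$ be a smooth probability density supported in the unit ball, and put $U_\sigma(t,\xi)=\int W_\sigma(t,\xi_p)\varpi(p)\,dp$. Then $\phi(|\xi|/2)\le U_\sigma(t,\xi)\le3|\xi|$. Along a solution, $g(t)=U_\sigma(t,x(t))$ satisfies
\begin{align}\label{eq:g}
g(t_2)-g(t_1)\le\int_{t_1}^{t_2}\big[3\chi(|u|)-\nu_0(|x|)/4\big].
\end{align}
For $\xi\ne0$,
\[
U_\sigma(t,\xi)=\varepsilon(\xi)^{-n}\int W_\sigma(t,\zeta)\,\varpi\Big(\frac{\zeta-\xi}{\varepsilon(\xi)}\Big)d\zeta.
\]
Since $0\le W_\sigma(t,\zeta)\le2|\zeta|$, the function $U_\sigma(t,\cdot)$ is smooth off the origin, and each derivative is bounded on each annulus uniformly in $(\sigma,t)$.

\emph{Step 4: smoothing at the origin.} For $j\ge1$, take a smooth unbounded function $\theta_j$ that vanishes on $[0,1/j]$ and has $0<\theta_j'\le1$ on $(1/j,\infty)$. Then $\theta_j(U_\sigma(t,\cdot))$ vanishes for $|\xi|\le1/(3j)$. It is thus smooth, and its $C^j$ norm on the ball of radius $j$ has a bound $E_j\ge1$ independent of $(\sigma,t)$. Set
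\[
\theta=\sum_{j\ge1}\frac{2^{-j}}{3E_j}\,\theta_j,\qquad V_\sigma=\theta\circ U_\sigma.
\]
The function $\theta\in\Ki$ is $C^1$, with $0<\theta'\le1/3$ on $(0,\infty)$. Hence $V_\sigma$ has the bounds, the regularity and the dependence on $\sigma$ required in c).

By \eqref{eq:g}, $g$ is differentiable a.e., with $\dot g\le3\chi(|u|)-\nu_0(|x|)/4$. Also, $\theta(g(t))-\int_{t_0}^t\chi(|u|)$ is nonincreasing, because $0\le\theta'\le1/3$. Its derivative is a.e. at most $-\nu(|x|)$, where
\[
\nu(r)=\tfrac14\nu_0(r)\min\{\theta'(s):\phi(r/2)\le s\le3r\}
\]
is continuous and positive definite. The increment of a nonincreasing function is at most the integral of its derivative. This gives the dissipation inequality in c).
\end{IEEEproof}

\begin{remark}
If $\S$ is closed under concatenation, a constant memory gives a single function $V(t,\xi)$. Under C1), C2) and C4), the sufficient condition of \cite[Theorem~2a)]{hm} is then also necessary. Suppose further that $f$ does not depend on $t$ and that $\S$ contains all signals. Paths can then be shifted in time, so the infimum in \eqref{eq:W} may also be taken over $t$, and the proof is unchanged. The result is a smooth $V(\xi)$ with
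\[
\nabla V(\xi)\cdot f(\xi,\mu,i)\le-\nu(|\xi|)+\chi(|\mu|).
\]
This is the conclusion of the converse theorem of \cite{asw1}, with any prescribed iISS gain $\chi$ dominating $\gamma$ as supply function.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Tame and non-tame sets}

Let $q\ge2$. If every limit word is a word, then $\S$ is tame. This is the case for:
\begin{itemize}
\item the signals with at most $N_0+(t-s)/\tau_D$ switches in each interval $(s,t)$, where $N_0=1$ gives dwell time at least $\tau_D$;
\item the signals whose maximal intervals of constancy have lengths in $[d_{\min},d_{\max}]$, with $d_{\min}>0$.
\end{itemize}
Indeed, words of a given length have boundedly many switches. Along a subsequence, the list of modes is fixed and the switching times converge. The non-strict constraints pass to the limit, and the limit extends to a signal of the class.

Tameness is weaker than this closure property. Consider the signals that equal $2$ on one bounded interval of length greater than one and equal $1$ elsewhere. An interval of mode $2$ of length exactly one, flanked by mode $1$, is a limit word but not a word. Yet every limit signal has at most two switches, so it begins with a constant piece, which is a word. This set is tame.

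Arbitrary switching is not tame, since $(\e_1+\e_2)/2$ is a limit signal. Nor is the set of signals whose switching times are \emph{more} than $\tau_D$ apart. The signal on $(-\infty,0]$ that switches exactly every $\tau_D$ time units is a limit signal, and none of its pieces longer than $2\tau_D$ is a word. Thus \eqref{eq:equiv} holds for all continuous time-invariant modes under the non-strict dwell-time constraint, and fails under the strict one. Taking $\omega(v)=v\log^2(1/v)$ near zero, the counterexample can be made locally H\"older continuous of every order less than one.

\subsection{An inverter with a continuous load}

Consider the inverter of \cite[Section~V]{hm},
\[
\dot x=\tilde A_\sigma x-\e_4\,g_\sigma(x_4)+b_\sigma u,
\]
where $P\tilde A_i$ is skew-symmetric for $P=\mathrm{diag}(L_1,L_2,C_1,C_2)>0$. The dwell times lie in $[d_{\min},d_{\max}]$, with $0<d_{\min}<d_{\max}<\pi\sqrt{L_1C_1}$. As recalled there, $\dot x=\tilde A_\sigma x-\e_4x_4$ is uniformly asymptotically stable over this set. Let $g_1,g_2$ be any continuous functions with $vg_i(v)>0$ for $v\ne0$. Then C1), C2) and T) hold, with $\gamma(s)=s$.

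The energy $E=\langle x,Px\rangle/2$ satisfies
\[
\dot E=-C_2x_4g_\sigma(x_4)+\langle x,Pb_\sigma\rangle u.
\]
Estimating $\sqrt E$ gives UBEBS with gain $s$, and also the bound $\psi$ of Remark~\ref{rem:guas}. Suppose that zero-input solutions stay in some $A_r$ for arbitrarily long times. For any fixed $T$, there are then subintervals of length $T$ on which $\int x_4g_\sigma(x_4)\to0$, so that $x_4\to0$ in measure. On them, $x$ solves the stable linear system with the forcing term $\e_4(x_4-g_\sigma(x_4))$, which tends to zero in $L^1$. For large $T$, variation of constants shows that $x$ leaves $A_r$, a contradiction. The system is therefore 0-GUAS. By Theorem~\ref{thm:main}, it is iISS with gain $\chi(s)=s$ for every such load.

\subsection{The gain in Theorem~\ref{thm:lyap}}

It is not enough that $\chi$ dominate the growth in C1) alone. Consider the locally Lipschitz scalar system
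\[
\dot x=-x+x^2|u|\min\{1,|u|\,\mathrm{dist}(x,\mathbb Z)\}.
\]
It satisfies C1)--C3) with $\gamma(s)=s$ and is 0-GUAS. The intervals $[-k,k]$, $k\in\N$, are forward invariant, so it is UBEBS with every gain. Hence it is iISS with gain $s$.

Suppose that Theorem~\ref{thm:lyap}c) holds with $\chi(s)=s$. For $0<\eta<1/2$ and $k\ge1$, the input $u=1/\eta$ gives $\dot x\ge x^2u/2$ on $[k+\eta,k+1-\eta]$. Crossing this interval raises $V$ by at most $2\int_k^{k+1}x^{-2}dx$. Perform these crossings consecutively for $k=1,\dots,K-1$, and bridge the gaps using the uniform bound on $\partial V/\partial\xi$. Letting $\eta\to0$ gives $\phi_1(K)\le\phi_2(1)+2$ for every $K$, which is impossible.

\section{Conclusions}\label{sec:concl}

Under the growth and input-continuity assumptions of \cite{hm}, the characterization of iISS by 0-GUAS and UBEBS, together with its gain, survives if Lipschitz continuity is replaced by a one-sided Osgood condition. For finitely many modes with time-invariant zero-input dynamics, continuity alone suffices when the set of signals is tame. In that class, the characterization fails for every non-tame set combined with every non-Osgood modulus. Under the additional condition C4), iISS over any set of signals is certified by a causal Lyapunov function that is smooth in the state and keeps any gain dominating $\gamma$.

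\appendix

\subsection{Proof of Lemma~\ref{lem:comp}}

a) Suppose that the assertion fails for $\delta=1/k$, $k=1,2,\dots$. Shift the offending arcs $x_k$ to intervals $[-T_k,0]$ and extend them as constants to the left. By \eqref{eq:speed},
\[
|x_k(b)-x_k(a)|\le N(R)\big(|b-a|+1/k\big).
\]
Each $x_k$ is uniformly continuous, so the sequence is equicontinuous. Along a subsequence, $T_k\to T\in[0,\infty]$ and $x_k\to c$ locally uniformly on $(-\infty,0]$, with $|c|\le R$ and $|c(0)|\ge\varepsilon$.

If $T<\infty$, then $T_k<k$ for large $k$. Hence $|x_k(-T_k)|\le1/k$ and $c(-T)=0$. Let $t_*$ be the last zero of $c$, or $-\infty$ if there is none. In all cases $-T\le t_*<0$, and $c|_{(t_*,0]}$ is a ghost. This is a contradiction.

b) Take $\delta$ from a) with $R=r$ and $\varepsilon=1/r$. An arc of cost at most $E$ and duration at least $\lceil E/\delta\rceil/\delta$ has a piece of duration $1/\delta$ and cost at most $\delta$. By a), this piece cannot stay in $A_r$.

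\subsection{Proof of Lemma~\ref{lem:est}}

If a) holds, then $B$ is finite, and passing to the limit shows that any ghost would satisfy \eqref{eq:no}.

Assume b). Since $\P$ is closed under restriction, $B(r)$ bounds the arcs in its definition over their whole domains. Lemma~\ref{lem:comp}a) with $R=B(1)+1$ then gives $B(0^+)=0$. Choose $\rho\in\Ki$ with $\rho\ge B$. Every arc satisfies
\begin{align}\label{eq:gs}
\max|x|\le\rho\big(\max\{|x(s)|,\|e\|\}\big).
\end{align}

We next use the pigeonhole argument of \cite{hm}. Given $r,\varepsilon>0$, take $\delta$ from Lemma~\ref{lem:comp}a) for the pair $(\rho(r),\rho^{-1}(\varepsilon))$. Let $|x(s)|\le r$ and $t-s\ge\lceil r/\delta\rceil/\delta$. We claim that
\begin{align}\label{eq:ag}
|x(t)|\le\max\{\varepsilon,\rho(\|e\|)\}.
\end{align}
If $\|e\|\ge r$, this follows from \eqref{eq:gs}. Otherwise $\max|x|\le\rho(r)$, and some piece of duration $1/\delta$ has cost at most $\delta$. At the end of that piece, $|x|<\rho^{-1}(\varepsilon)$. Applying \eqref{eq:gs} to the rest of the arc gives \eqref{eq:ag}.

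Let $\bar\beta(r,\tau)$ be the supremum of $(|x(t)|-\rho(\|e\|))^+$ over the arcs with $|x(s)|\le r$ and $t-s\ge\tau$, with $\sup\emptyset=0$. It is nondecreasing in $r$ and nonincreasing in $\tau$. It is at most $\rho(r)$ by \eqref{eq:gs}, and it tends to zero as $\tau\to\infty$ by \eqref{eq:ag}. Therefore
\[
\beta(r,\tau)=r\exp(-\tau)+\int_1^2\!\!\int_0^1\bar\beta\big(pr,(\tau-\theta)^+\big)\,d\theta\,dp
\]
is a $\KL$ function with $\beta\ge\bar\beta$. This proves a).

\subsection{Proof of Lemma~\ref{lem:noghost}}

Let $\beta$ be given by 0-GUAS, and suppose that $c$ is a ghost of $\P_0$. In each case we derive \eqref{eq:no}, which is impossible.

\emph{Cases O$_+$) and O$_-$).} Fix $[a,b]\subset(t_*,0]$. Choose $r$ and $\eta>0$ such that $A_r$ contains the closed $2\eta$-neighborhood of $c([a,b])$. Let $(x_k,e_k)$ be arcs approximating $c|_{[a,b]}$, with signals $\sigma_k$ and domains $[s_k,t_k]$, where $t_k-s_k=b-a$.

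Under O$_+$), let $y_k$ be a maximal zero-input solution for $\sigma_k$ with $y_k(s_k)=x_k(s_k)$, and put $d_k=|x_k-y_k|$. For large $k$, as long as $d_k\le\eta$, both functions lie in $A_r$ and $\dot d_k\le\omega_r(d_k)+e_k$ a.e. Apply \eqref{eq:bihari} with $\delta=\|e_k\|+1/k$ and $\ell=1$. Since $\omega_r$ is Osgood, $d_k$ stays below $\eta$ for large $k$, the solution $y_k$ exists on all of $[s_k,t_k]$, and $\max d_k\to0$.

Under O$_-$), impose $y_k(t_k)=x_k(t_k)$ instead and solve backward in time. Then $-\dot d_k\le\omega_r(d_k)+e_k$, and the same conclusions follow.

In both cases $|y_k(t_k)|\le\beta(|y_k(s_k)|,b-a)$. Letting $k\to\infty$ gives $|c(b)|\le\beta(|c(a)|,b-a)$.

\emph{Case T).} Take $a_k\downarrow t_*$. Choose arcs of $\P_0$, shifted to $[a_k,0]$, with cost at most $1/k$ and $|x_k-c|\le1/k$. Let $\lambda^k$ be the corresponding words. By weak-$*$ compactness and a diagonal argument, a subsequence converges weakly-$*$ on every compact subinterval of $(t_*,0]$ to a limit signal $\lambda$. For $a_k\le a\le t\le0$,
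\[
\Big|x_k(t)-x_k(a)-\int_a^t\sum_i\lambda^k_iF_i(x_k)\,d\tau\Big|\le\frac1k.
\]
Since $F_i(x_k)\to F_i(c)$ uniformly on compact intervals, we obtain $\dot c=\sum_i\lambda_iF_i(c)$ a.e. Let $b$ be given by Definition~\ref{def:tame}. For every $a\in(t_*,b)$, the restriction $\lambda|_{[a,b]}$ is a word, so a time shift of $c|_{[a,b]}$ is a zero-input solution for a signal in $\S$. The 0-GUAS estimate gives \eqref{eq:no}.

\end{document}
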